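\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\Rpos}{\mathbb{R}_{\scriptscriptstyle +\!+}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\TR}{^{\mathsf T}}
\newcommand{\xs}{x^{\ast}}
\newlist{lsp}{enumerate}{1}
\setlist[lsp]{label=\arabic*.,ref=\arabic*,leftmargin=*}
\newcommand{\lspproof}{\par\nobreak Proof:\quad}

\title{A short convergence proof for the kernel weight update\\
  in multiple kernel learning under elastic-net constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof that Citi's iteration for elastic-net
constrained kernel weights converges to the optimum from every positive
starting point. The ratios between the coordinates of an iterate and those of
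the solution lie in an interval whose logarithmic length is halved at each
step. The proof needs neither convexity nor the theory of descent methods,
and it also yields a sharp linear rate.
\end{abstract}

\section{Introduction}

This paper revisits the main result of \citet{citi2015} on multiple kernel
learning (MKL) with elastic-net constraints, a model due to
\citet{yang2011}. Updating the kernel weights in this model amounts to
minimizing a weighted sum of reciprocals. Under an $L_p$-norm constraint
the minimizer has a closed form \citep{xu2010}. For the elastic net, Citi
proposed a fixed-point iteration and proved that it converges to the optimum
from any positive vector.

That proof \citep[Sections 3.1--3.3 and Appendix A]{citi2015} is the only
one known to us. It shows that a re-scaled objective is pseudoconvex, bounds
a family of norms by quadratic forms, builds a second function that decreases
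along the iteration, analyses when the decrease is strict, and then invokes
the global convergence theorem of \citet{zangwill1969}. It gives no rate.

The proof given here replaces these steps with one observation: the square of
each updated coordinate is a quotient of two nondecreasing functions that are
homogeneous of degree one. Convergence at the rate $2^{-m}$ then follows from a
single displayed formula, equation~\eqref{eq:halving}.

The principle at work is classical. Monotone homogeneous maps do not expand
Hilbert's projective metric, and fractional powers contract it; see
\citet{birkhoff1957}, \citet{bushell1973} and \citet{lemmens2012}.
The closest applications that we know of are those of
\citet[Lemma 3.2]{cohen2014} to Lewis weights and of \citet{tsai2024} to two
iterations from information theory. Our contribution is to put Citi's update
in a form to which the principle applies. No result from these works, or from
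Citi's, is assumed.

Section~\ref{sec:mkl} recalls how the problem arises in MKL.
Sections~\ref{sec:rescaled}--\ref{sec:convergence} contain the theorem and
its entire proof. Sections~\ref{sec:stopping} and~\ref{sec:alternative}
recover the accompanying guarantees of \citet{citi2015}, with two proofs
deferred to the appendix. Section~\ref{sec:conclusions} compares the two
arguments.

\subsection{Notation}

We write $\Rpos^Q$ for the open positive orthant, $\preceq$ and $\succ$ for
coordinatewise inequalities, $\mathbf 1$ for the all-ones vector and
$\mathbf e_i$ for the $i$-th unit vector. The indices $i,j$ range over
$1,\dots,Q$, and $x^{(m)}$ is the $m$-th iterate. A function $f$ is
\emph{nondecreasing} if $x\preceq y$ implies $f(x)\le f(y)$, and
\emph{homogeneous} if $f(cx)=cf(x)$ for all $c>0$. The
\emph{logarithmic length} of an interval $[a,b]\subset\Rpos$ is $\log(b/a)$.
For $x,y\in\Rpos^Q$, Hilbert's projective distance
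\[
  d(x,y)=\log\frac{\max_i x_i/y_i}{\min_i x_i/y_i}
\]
is the logarithmic length of the smallest interval containing all the
ratios $x_i/y_i$.

\section{Elastic-net constrained MKL problem}
\label{sec:mkl}

Fix $\eta\in[0,1]$ and reproducing kernel Hilbert spaces
$\mathcal H_1,\dots,\mathcal H_Q$. The model of \citet{yang2011} fits a
classifier $\sum_i f_i$, with $f_i\in\mathcal H_i$, and a bias. It minimizes
a hinge loss plus the regularizer $\frac12\sum_i\norm{f_i}^2/\theta_i$,
where the kernel weights range over
\[
  \Theta=\bigl\{\theta\succeq0:\
     \eta\norm{\theta}_1+(1-\eta)\norm{\theta}_2^2\le1\bigr\}.
\]
\citet{citi2015} optimizes the classifier and the weights in turn. With the
weights fixed, the task is an ordinary support vector machine. With the
classifier fixed, it is the problem of the next section, with
$\beta_i=\norm{f_i}^2$.

\section{Elastic-net constrained weighted sum of reciprocals}
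\label{sec:wsr}

Given $\beta\succ0$ and $\eta\in[0,1]$, the problem is
\begin{equation}
  \operatorname*{minimize}_{\theta\in\Theta}\quad
  g(\theta)=\sum_i\frac{\beta_i}{\theta_i},
  \label{eq:wsr}
\end{equation}
where $g(\theta)=+\infty$ if some $\theta_i$ is zero.

\subsection{Re-scaled objective function}
\label{sec:rescaled}

Following \citet{citi2015}, let
\[
  r(x)=\sqrt{\tfrac{\eta^2}{4}\norm{x}_1^2+(1-\eta)\norm{x}_2^2},\qquad
  s(x)=\tfrac\eta2\norm{x}_1+r(x),\qquad
  h(x)=s(x)\,g(x).
\]
For $x\succ0$, the expression $\eta\norm{x/t}_1+(1-\eta)\norm{x/t}_2^2$
decreases strictly in $t>0$ and, by the quadratic formula, equals $1$ at
$t=s(x)$. Thus $x\in\Theta$ exactly when $s(x)\le1$. Moreover,
$g(x/s(x))=h(x)$, which is less than $g(x)$ when $s(x)<1$. The solutions of
\eqref{eq:wsr} are therefore the points $x/s(x)$ for which $x$ minimizes $h$
on $\Rpos^Q$.

\subsection{Iterative minimization algorithm}
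\label{sec:algorithm}

Citi's algorithm starts from any $x^{(0)}\succ0$ and computes
\begin{equation}
  x^{(m+1)}=T(x^{(m)}),\qquad
  T_i(x)=\sqrt{\frac{\beta_i}{\nabla_i s(x)}}.
  \label{eq:iterate}
\end{equation}
The qualitative statements of the following theorem are Citi's result.
The estimate \eqref{eq:rate} is a by-product of the new proof.

\begin{theorem}
\label{th:main}
The map $T$ has a unique fixed point $\xs$ in $\Rpos^Q$. It satisfies
$s(\xs)=g(\xs)$, and the minimizers of $h$ are its positive multiples, so
that $\theta^\ast=\xs/s(\xs)$ is the unique solution of \eqref{eq:wsr}.
For every $x^{(0)}\succ0$,
\begin{equation}
  \max_i\,\bigl|\log(x^{(m)}_i/\xs_i)\bigr|\le2^{-m}\,d(x^{(0)},\xs),
  \qquad m\ge1.
  \label{eq:rate}
\end{equation}
In particular, $x^{(m)}\to\xs$ and $x^{(m)}/s(x^{(m)})\to\theta^\ast$.
\end{theorem}

\subsection{Convergence analysis}
\label{sec:convergence}

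We prove Theorem~\ref{th:main} by finding a fixed point, showing that it
attracts every starting point, and checking that it is optimal.

\paragraph{Existence.}
Let $F=s+g$ on $\Rpos^Q$, and let $M=F(\mathbf 1)$. Since
$s(x)\ge s(x_i\mathbf e_i)=x_i$ and $g(x)\ge\beta_i/x_i$, we have $F>M$
outside the compact box $\prod_i[\beta_i/M,\,M]$. Hence $F$ has a minimizer
$\xs$. At any minimizer, $0=\nabla_iF(x)=\nabla_is(x)-\beta_i/x_i^2$ for all
$i$, so every minimizer of $F$ is a fixed point of $T$.

\paragraph{Convergence.}
Differentiating $s$ on $\Rpos^Q$ gives
\begin{equation}
  \nabla_is(x)
  =\frac\eta2+\frac{\frac{\eta^2}{4}\norm{x}_1+(1-\eta)x_i}{r(x)}
  =\frac{v_i(x)}{r(x)},
  \qquad v_i(x)=\tfrac\eta2\,s(x)+(1-\eta)\,x_i.
  \label{eq:gradient}
\end{equation}
Thus $T_i^2=\beta_i\,r/v_i$, where $r$ and $v_i$ are, by inspection,
positive, nondecreasing and homogeneous. Suppose that all the ratios
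$x_i/\xs_i$ lie in $[a,b]\subset\Rpos$, that is,
$a\xs\preceq x\preceq b\xs$. Then $\rho=r(x)/r(\xs)$ and
$v_i(x)/v_i(\xs)$ also lie in $[a,b]$, and so
\begin{equation}
  \frac{T_i(x)}{\xs_i}=\frac{T_i(x)}{T_i(\xs)}
  =\sqrt{\frac{\rho}{v_i(x)/v_i(\xs)}}
  \;\in\;\Bigl[\sqrt{\rho/b},\ \sqrt{\rho/a}\,\Bigr]
  \qquad\text{for all }i.
  \label{eq:halving}
\end{equation}
The new interval has half the logarithmic length of $[a,b]$, and it contains
$1$ because $a\le\rho\le b$. By induction, for $m\ge1$ the number $1$ and
all the ratios $x^{(m)}_i/\xs_i$ lie in an interval of logarithmic length
$2^{-m}d(x^{(0)},\xs)$. This proves \eqref{eq:rate}. As every orbit tends
to $\xs$, there is no other fixed point.

\paragraph{Optimality.}
Given $x\succ0$, its multiple $\bar x=\sqrt{g(x)/s(x)}\;x$ satisfies
$s(\bar x)=g(\bar x)=\sqrt{h(x)}$. By the choice of $\xs$ and the
arithmetic--geometric mean inequality,
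\begin{equation}
  2\sqrt{h(x)}=F(\bar x)\ge F(\xs)\ge2\sqrt{h(\xs)}.
  \label{eq:balance}
\end{equation}
So $\xs$ minimizes $h$, and so do its positive multiples, since
$h(cx)=h(x)$. Conversely, if $x$ minimizes $h$, then \eqref{eq:balance}
shows that $\bar x$ minimizes $F$. It is then a fixed point, and
$\bar x=\xs$. This also gives $s(\xs)=g(\xs)$ and completes the proof of
Theorem~\ref{th:main}.\qed

\medskip
The factor $1/2$ is the best that holds for all $\eta$ when $Q\ge2$.
For $\eta=0$ we have $v_i(x)=x_i$, and \eqref{eq:halving} gives
$d(T(x),\xs)=\frac12d(x,\xs)$ exactly. The left side of \eqref{eq:rate} is
then at least half of the right side.

\subsection{Stopping condition}
\label{sec:stopping}

\citet{citi2015} also shows that $h$ never increases along the iteration and
that each step supplies a lower bound on the optimum. Neither fact was needed
above, but both are useful in practice. They are collected in the next
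theorem (proof in Appendix~\ref{sec:proof_chain}).

\begin{theorem}
\label{th:chain}
If $x\succ0$ and $z=T(x)$, then
\[
  g(z)^2\le h(\xs)\le h(z)\le s(z)^2\le h(x),
\]
and the first inequality is strict unless $z=\xs$.
\end{theorem}

Citi's algorithm stops when $s(z)/g(z)-1<\epsilon$. By
Theorem~\ref{th:chain}, the weights $z/s(z)$ that it returns have cost
$h(z)<(1+\epsilon)\,g(z)^2\le(1+\epsilon)\,h(\xs)$.

The rate tells us how soon this happens. Put $\Delta=d(x^{(0)},\xs)$.
By \eqref{eq:rate}, $x^{(m)}\preceq\exp(2^{-m}\Delta)\,\xs$ for $m\ge1$.
Since $s(\xs)=g(\xs)$, it follows that
$s(x^{(m)})/g(x^{(m)})\le\exp(2^{1-m}\Delta)$. The test is therefore passed
at every $m\ge1$ with
\begin{equation}
  2^m>\frac{2\Delta}{\log(1+\epsilon)}.
  \label{eq:count}
\end{equation}
Moreover, $\Delta$ can be bounded in advance. If $\xs_i\ge\xs_j$, then
$v_i(\xs)\ge v_j(\xs)$, and the fixed-point equation gives
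$(\xs_i/\xs_j)^2\le\beta_i/\beta_j$. Hence
\[
  \Delta\le\log\frac{\max_ix^{(0)}_i}{\min_ix^{(0)}_i}
      +\frac12\log\frac{\max_i\beta_i}{\min_i\beta_i},
\]
a bound in which neither $Q$ nor $\eta$ appears.

\subsection{Alternative approaches}
\label{sec:alternative}

\citet[Section 3.5]{citi2015} proposes a second update,
$\widetilde T_i(x)=(x_i\beta_i/\nabla_is(x))^{1/3}$, and indicates that a
similar descent argument proves its convergence. The argument of
Section~\ref{sec:convergence} also adapts to it. The point $\xs$ is fixed by
$\widetilde T$, and \eqref{eq:gradient} gives
\[
  \widetilde T_i(x)^3=\beta_i\,\frac{r(x)}{s(x)}\,u_i(x),\qquad
  u_i(x)=\Bigl(\frac{\eta}{2x_i}+\frac{1-\eta}{s(x)}\Bigr)^{-1},
\]
where $u_i$ is positive, nondecreasing and homogeneous. Let $[a,b]$ be the
smallest interval containing the ratios $x_i/\xs_i$. Then
\[
  \bigl(\widetilde T_i(x)/\xs_i\bigr)^3\in[\tau a,\tau b],\qquad
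  \tau=\frac{r(x)/r(\xs)}{s(x)/s(\xs)}\in[a/b,\,b/a].
\]
Along an orbit of $\widetilde T$, the quantities $D_m=d(x^{(m)},\xs)$ and
$E_m=\max_i|\log(x^{(m)}_i/\xs_i)|$ therefore satisfy $D_{m+1}\le D_m/3$
and $E_{m+1}\le(E_m+D_m)/3$. By induction,
$E_m\le3^{-m}(E_0+mD_0)\to0$. These are worst-case bounds and do not rank
the two updates: for $\eta=1$, the map $T$ reaches $\xs$ in one step.

The original route to the optimality of $\xs$ goes through a general
statement on pseudoconvexity \citep[Theorem 1 and Corollary 2]{citi2015}.
Although we have bypassed it, it follows quickly from the re-scaling
$x\mapsto\bar x$ (proof in Appendix~\ref{sec:proof_pseudo}).

\begin{theorem}
\label{th:pseudo}
Let $s,g$ be any positive, differentiable, convex functions on an open convex
cone $A\subseteq\mathbb R^n$, with $s(cx)=cs(x)$ and $g(cx)=g(x)/c$ for
$c>0$. Then $h=sg$ is pseudoconvex, that is, $h(z)<h(y)$ implies
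$\nabla h(y)\TR(z-y)<0$. If $\nabla s(\xs)=-\nabla g(\xs)$, then every
positive multiple of $\xs$ minimizes $h$, with value
$s(\xs)^2=g(\xs)^2$. There is at most one such $\xs$ when $s$ or $g$ is
strictly convex.
\end{theorem}

\section{Discussion and Conclusions}
\label{sec:conclusions}

The original proof follows the value of the objective. Since $h$ is constant
on rays, it needs a second descent function, a study of the cases of equality,
and a general theorem to pass from values to iterates. Following the ratios
$x_i/\xs_i$ avoids all three. In \eqref{eq:halving}, the length of the
interval controls the direction of the iterate, and the fact that it
contains $1$ controls the scale. Apart from elementary algebra, the proof
uses only that a continuous function attains its minimum on a compact box and
that the gradient vanishes at an interior minimum.

The conclusion is also stronger. Each update costs $O(Q)$ arithmetic
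operations, so for fixed $\Delta$ the bound \eqref{eq:count} gives a total
of $O(Q\log(1/\epsilon))$ as $\epsilon\to0$. Like Citi's convergence theorem,
these results concern the weight update. The outer alternation, and the
separate routine used to compute its duality gap, are not analysed here.

\appendix

\section{Proofs of theorems}

The two supplementary theorems are proved in the structured style of
\citet{lamport2012}. The proof of Theorem~\ref{th:main} depends on neither.

\subsection{Proof of Theorem~\ref{th:chain}}
\label{sec:proof_chain}

Write $q=\nabla s(x)\succ0$, so that $\beta_i=q_iz_i^2$.

\begin{lsp}
\item\label{st:support} $q\TR\xs\le s(\xs)$.
\lspproof On the orthant, $r(x)$ is the Euclidean norm of
$(\frac\eta2\sum_ix_i,\ \sqrt{1-\eta}\,x)$, which is linear in $x$.
Hence $s$ is convex and $s(\xs)\ge s(x)+q\TR(\xs-x)$. Differentiating
$s(cx)=cs(x)$ at $c=1$ gives $q\TR x=s(x)$.

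\item\label{st:lower} $g(z)^2\le h(\xs)$, with strict inequality unless
$z=\xs$.
\lspproof We have $2z_i\le\xs_i+z_i^2/\xs_i$, strictly unless $z_i=\xs_i$.
By step~\ref{st:support} and $s(\xs)=g(\xs)$,
\[
  2g(z)=2\sum_iq_iz_i\le q\TR\xs+g(\xs)\le s(\xs)+g(\xs)=2\sqrt{h(\xs)}.
\]

\item\label{st:middle} $h(\xs)\le h(z)\le s(z)^2$.
\lspproof The first inequality is part of Theorem~\ref{th:main}. With
step~\ref{st:lower} it gives $g(z)^2\le s(z)g(z)$. So $g(z)\le s(z)$, which
gives the second.

\item\label{st:upper} $s(z)^2\le h(x)$.
\lspproof Let $\theta=x/s(x)$ and $\phi=z/s(z)$. Then
$\eta\norm{\phi}_1+(1-\eta)\norm{\phi}_2^2=1$ and
$r(\theta)=1-\frac\eta2\norm{\theta}_1>0$. By \eqref{eq:gradient},
$r(\theta)\,q_i=\frac\eta2+(1-\eta)\theta_i$. Now
$h(x)=g(\theta)=s(z)^2\sum_iq_i\phi_i^2/\theta_i$ and
$\phi_i^2/\theta_i\ge2\phi_i-\theta_i$, so
\begin{align*}
  r(\theta)\,\frac{h(x)}{s(z)^2}
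  &=\frac\eta2\sum_i\frac{\phi_i^2}{\theta_i}+(1-\eta)\norm{\phi}_2^2\\
  &\ge\eta\norm{\phi}_1-\frac\eta2\norm{\theta}_1+(1-\eta)\norm{\phi}_2^2
  =r(\theta).
\end{align*}

\item Q.E.D.
\lspproof Steps~\ref{st:lower}, \ref{st:middle} and~\ref{st:upper} form the
required chain.
\end{lsp}

\subsection{Proof of Theorem~\ref{th:pseudo}}
\label{sec:proof_pseudo}

Define $F=s+g$ and $\bar x=\sqrt{g(x)/s(x)}\;x$ on $A$, as before.
The function $F$ is convex.

\begin{lsp}
\item\label{st:reduce} It suffices to verify pseudoconvexity for $y=\bar y$
and $z=\bar z$.
\lspproof From $h(cy)=h(y)$ we get $\nabla h(y)\TR y=0$ and
$\nabla h(cy)=\nabla h(y)/c$. Re-scaling $y$ and $z$ by positive factors
thus preserves $h(y)$, $h(z)$ and the sign of
$\nabla h(y)\TR(z-y)=\nabla h(y)\TR z$.

\item\label{st:pseudo} $h$ is pseudoconvex.
\lspproof For $y,z$ as in step~\ref{st:reduce}, we have $s(y)=g(y)$, so
$\nabla h(y)=s(y)\nabla F(y)$. By convexity of $F$,
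\[
  \nabla h(y)\TR(z-y)\le s(y)\,[F(z)-F(y)]
  =2s(y)\bigl[\sqrt{h(z)}-\sqrt{h(y)}\,\bigr].
\]

\item\label{st:minima} If $\nabla F(\xs)=0$, then $\xs$ minimizes $h$ and
$s(\xs)=g(\xs)$.
\lspproof By convexity $\xs$ minimizes $F$, so \eqref{eq:balance} holds for
all $x\in A$. Taking $x=\xs$ forces equality in the arithmetic--geometric
mean inequality.

\item Q.E.D.
\lspproof Use steps~\ref{st:pseudo} and~\ref{st:minima} and $h(cx)=h(x)$.
If $s$ or $g$ is strictly convex, then so is $F$, which then has at most one
critical point.
\end{lsp}

\end{document}
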